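# On the lower tail of the exposure ratio in sequential designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sequential design with a tree structure, the number of times a treatment is administered is random, and the number predicted by the fitted model usually differs from the number observed. Their quotient is the exposure ratio $\gamma$. This paper asks how small $\gamma$ can be when the model is correct and nothing is assumed about the tree. With known parameters, Markov's inequality would give $P(\gamma\le\varepsilon)\le\varepsilon$. For a single treatment with $J$ outcomes, the inequality is shown to survive estimation at the price of a factor of order $\sqrt J$, for every tree, sample size and parameter value. This order is attained. For $F\ge2$ treatments, no such design-free bound exists: over trees of large depth $d$, the worst-case probability has exact order $\min\{1,\varepsilon(\log d)^{F-1}\}$. The results describe how far the variance estimate based on the fitted exposure can exceed the one based on the observed exposure.

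## 1 Introduction

Treatments that are repeated, changed or discontinued according to earlier responses are common in clinical and educational studies. Such a regimen can be drawn as a tree, and the hypothesis that some of its experiments share a response distribution defines a staged tree model (Smith & Anderson, 2008). These models are curved exponential families with explicit maximum likelihood estimators (Duarte, Marigliano, & Sturmfels, 2021; Görgen, Leonelli, & Marigliano, 2022). Klimova and Rudas (2025) pointed out that the maximum likelihood estimate (MLE) need not reproduce the number of times a treatment was given. They named the quotient of the fitted and the observed number the *exposure ratio*, and related it to the adjustment factor of relational models (Klimova, Rudas, & Dobra, 2012). They proposed to base variance estimates on the fitted number, and found by simulation, in one design, that the ratio is often far from one.

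The present paper asks what can be said about the exposure ratio without knowing the design. At the true parameter, a count exceeds $1/\varepsilon$ times its expectation with probability at most $\varepsilon$. Does this remain true, up to a constant, when the expectation is evaluated at the MLE computed from the same data? The difficulty is that the tree may be chosen so that the MLE lies arbitrarily many standard errors from the truth (Anscombe, 1954), and the expected exposure may change rapidly with the parameter. The answer is affirmative for one treatment and negative for two or more, and the order of the worst case is found in both situations.

The closest earlier results are asymptotic. The exposure ratio is a ratio of expected to observed information at the MLE, so for a fixed tree and a growing number of subjects its fluctuations around one are governed by the statistical curvature (Efron & Hinkley, 1978). That theory is not uniform over trees. Bounds valid for arbitrary adaptive sampling are available for the error of the estimate (Shin, Ramdas, & Rinaldo, 2021), but they do not concern the expected sample size at the estimate. Finite-sample guarantees for plug-in procedures are in general scarce; see the discussion in Barber and Ramdas (2026). No tail bound for the exposure ratio that holds uniformly over trees appears to be known.

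Several ideas are borrowed. The comparison of sampling with and without replacement in Lemma A.1 is a stopped version of an inequality of Stam (1978), which was refined by Harremoës and Matúš (2020) and by Johnson, Gavalakis, and Kontoyiannis (2024). The treatment of a conditioned exchangeable sequence in Lemma A.2 follows Csiszár (1984). Changes of measure applied to a normalized sample size are standard in bandit theory (Garivier, Ménard, & Stoltz, 2019). The extremal one-treatment design uses the collision test of Goldreich and Ron (2000); see also Paninski (2008) and Diakonikolas, Gouleakis, Peebles, and Price (2019).

Section 2 fixes the notation and treats designs with one floret. Section 3 turns to several florets. Section 4 gives two examples which mark the limits of the results, and Section 5 discusses their meaning for variance estimation. The longer proofs are collected in the Appendix.

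## 2 The exposure ratio in one-treatment sequential designs

A design is a finite rooted tree whose non-terminal nodes are experiments. The nodes are partitioned into *florets* $f=1,\dots,F$. All experiments in floret $f$ have the same $J_f\ge2$ outcomes, with the same positive probabilities $\theta_f$. The *depth* of the design is the largest number of experiments on a root-to-leaf path. Each of $N$ subjects passes through the tree independently, so the leaf frequencies $y$ have the distribution $Mult(N,p(\theta))$, where $\theta=(\theta_1,\dots,\theta_F)$.

Let $u_f=\mathbf M_fy$ be the vector of outcome counts in floret $f$, where $\mathbf M_f$ is the corresponding block of the design matrix. Write $|u|$ for the sum of the entries of $u$. The exposure size, its expectation and the MLE are, respectively,
$$\mathcal S_f=|u_f|,\qquad m_f(\theta)=E_\theta\,\mathcal S_f,\qquad \hat\theta_f=u_f/\mathcal S_f .$$
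Estimates with zero components are allowed, with $0^0=1$. If $\mathcal S_f=0$, then $\hat\theta_f$ may be any probability vector chosen as a function of the data.

**Definition 2.1** (Klimova & Rudas, 2025). The exposure ratio of floret $f$ is
$$\gamma_f=m_f(\hat\theta)/\mathcal S_f .$$
It is taken to be $\infty$ when $\mathcal S_f=0$.

In this section $F=1$ and the floret index is dropped. Thus $\theta_j$ denotes here the probability of outcome $j$.

**Example 2.1.** In the calves study analysed by Klimova and Rudas (2025), an animal is exposed to an infection a second time only if it contracted the first one. If $\theta_1$ is the probability of infection, then $m(\theta)=N(1+\theta_1)$ and $N\le\mathcal S\le2N$. Hence $1/2\le\gamma\le2$, merely because the tree is shallow. ∎

**Example 2.2.** Let $N=1$, $J=2$ and $\theta=(1/2,1/2)$. The treatment is repeated until the success rate after $t$ trials differs from $1/2$ by more than $z/(2\sqrt t)$, but at most $d$ times. By the law of the iterated logarithm, for any $z$, the MLE is more than $z$ standard errors from the truth with probability tending to one as $d\to\infty$. A bound on $\gamma$ that covers such designs cannot rest on the accuracy of $\hat\theta$. ∎

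The first result is stated for randomized stopping rules, because these are needed in Section 3. Under $P_\theta$, let $X_1,X_2,\dots$ be independent with distribution $\theta$ on $\{1,\dots,J\}$. Let $\xi$ be an auxiliary variable, independent of them, whose distribution does not involve $\theta$. A *sampling plan* is a bounded stopping time $\tau\ge0$ for the filtration $\mathcal F_t=\sigma(\xi,X_1,\dots,X_t)$.

For a sampling plan, put $m(\theta)=E_\theta\tau$, let $\hat\theta$ be the vector of relative frequencies among $X_1,\dots,X_\tau$, and put $\gamma=m(\hat\theta)/\tau$. A one-floret design with $N$ subjects is a sampling plan with $\tau=\mathcal S$, as one sees by listing the experiments subject after subject.

**Theorem 2.1.** *For every sampling plan, every $\theta$ and every $\varepsilon>0$, the following statements hold.*

*(i) If $\hat J$ is the number of distinct outcomes observed, then*
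$$P_\theta\big(\tau\ge1,\ \sqrt{\hat J}\,\gamma\le\varepsilon\big)\le1000\,\varepsilon .$$

*(ii) In particular, for every one-floret design and every $N$,*
$$P_\theta(\gamma\le\varepsilon)\le1000\sqrt J\,\varepsilon .$$

*Proof.* Part (i) is proved in the Appendix. Part (ii), which holds for every sampling plan, follows from $\hat J\le J$. ∎

The argument has two steps. Given the counts of $n$ observations, their order is obtained by drawing from an urn without replacement, whereas the fitted model draws from the same urn with replacement. A stopping rule cannot tell the two apart during the first $n/\sqrt J$ draws, up to a constant factor. This gives the bound when $\tau$ is confined to one interval $[n,2n)$. The second step shows that the contributions of different intervals do not accumulate. Each interval that contributes forces the plan to stop, somewhat earlier, with a much larger probability.

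Neither the power of $\varepsilon$ nor that of $J$ can be improved.

**Theorem 2.2.** *For all $J\ge2$, $N\ge1$ and $0<\varepsilon<1$, there is a one-floret design with $J$ outcomes such that, for the uniform $\theta$,*
$$P_\theta(\gamma\le\varepsilon)\ge10^{-5}\min\{1,\sqrt J\,\varepsilon\}.$$

The construction is given in the Appendix. It continues the treatment for as long as the responses look uniform. The fitted distribution fails this check long before the observed exposure is reached.

## 3 The exposure ratio in multi-floret designs

With several florets, $m_f(\hat\theta)$ also depends on the estimates in the other florets. What matters is the number of orders of magnitude that their exposure sizes can take. An exposure size is said to have *level* $k\ge0$ if it lies in $[2^k,2^{k+1})$, and level $-1$ if it is zero.

**Theorem 3.1.** *Consider a design of depth at most $d$ with $F$ florets. For every $N$, every $\theta$, every floret $f$ and $0<\varepsilon<1$, the following statements hold.*

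*(i) For any prescribed levels $k_g$, $g\ne f$,*
$$P_\theta\big(\gamma_f\le\varepsilon,\ \mathcal S_g\text{ has level }k_g\text{ for all }g\ne f\big)\le1000\sqrt{J_f}\,\varepsilon\prod_{g\ne f}(4e^{18})^{J_g}.$$

*(ii) With $\ell=\log_2\big(d\log(e/\varepsilon)\big)+6$,*
$$P_\theta(\gamma_f\le\varepsilon)\le1000\sqrt{J_f}\,\varepsilon\,\ell^{\,F-1}\prod_{g\ne f}e^{20J_g}.$$

*Proof.* Part (i) is proved in the Appendix. For (ii), fix $g\ne f$, and put $\mu=m_g(\theta)$ and $x=d\log(e/\varepsilon)$. Since $\mathcal S_g$ is a sum of independent variables with values in $[0,d]$,
$$E_\theta\exp(\pm\mathcal S_g/d)\le\exp\{(e^{\pm1}-1)\mu/d\}.$$
Therefore $\mu/2-x<\mathcal S_g<2\mu+x$, except with probability at most $2e^{-x/d}<\varepsilon$.

If $\mu\ge4x$, this interval lies in $(\mu/4,9\mu/4)$ and meets at most five levels. Otherwise it lies below $9x$ and meets at most $\ell$ levels. Sum (i) over the at most $\ell^{F-1}$ combinations of levels, and add $(F-1)\varepsilon$ for the exceptional events. The added term is absorbed because $e^{20J}\ge2(4e^{18})^J$ for $J\ge2$. ∎

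**Example 3.1.** In the design simulated by Klimova and Rudas (2025), a first treatment is given up to three times, and a second one is given to those who never respond. The ratio they simulate is $\gamma_2$. Since $N\le\mathcal S_1\le3N$, at most three levels occur. By Theorem 3.1(i), $P_\theta(\gamma_2\le\varepsilon)\le C\varepsilon$ with an absolute constant $C$, however small the expected number of non-responders may be. ∎

In general the logarithms cannot be removed.

**Theorem 3.2.** *For each $F\ge2$ there are constants $c_F>0$ and $C_F\ge1$ with the following property. Let $J_1,\dots,J_F\ge2$, $N\ge1$, $0<\varepsilon<1$ and $d\ge(2N/\varepsilon)^{C_F}$. Then some design with these floret sizes and depth at most $d$, and some $\theta$, satisfy*
$$P_\theta(\gamma_1\le\varepsilon)\ge c_F\min\{1,\varepsilon(\log d)^{F-1}\}.$$

The proof is in the Appendix. The design there has up to about $(\log d)^{F-1}$ branches, one for each combination of orders of magnitude of the other exposure sizes. The MLE errs by about one standard error of the branch that was taken. Under the fitted model, branches with larger samples detect this error and stop, while branches with smaller samples carry little exposure. In effect, only the observed branch contributes to the fitted exposure. The exponent $F-1$ is reminiscent of the one for the strong maximal function in $F$ dimensions (Jessen, Marcinkiewicz, & Zygmund, 1935).

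**Corollary 3.3.** *Fix $F\ge2$ and the floret sizes. For $d\ge(2N/\varepsilon)^{C_F}$, the supremum of $P_\theta(\gamma_1\le\varepsilon)$ over all $\theta$ and all designs of depth at most $d$ lies between two positive constant multiples of*
$$\min\{1,\varepsilon(\log d)^{F-1}\}.$$
*The constants do not depend on $N$, $\varepsilon$ or $d$.*

*Proof.* In this range $\log(e/\varepsilon)\le d$, so $\ell\le2\log_2d+6$. Apply Theorems 3.1(ii) and 3.2. ∎

## 4 Examples of designs with extreme exposure ratios

The bound in Theorem 3.1 grows like a square root in the size of the floret under study, but exponentially in the sizes of the others. The first example shows that this difference is real. Its mechanism is the overfitting familiar from Neyman and Scott (1948).

**Example 4.1.** Let $N=1$ and $n\ge2$, and let floret 2 have $J_2=10n$ equally likely outcomes. The subject undergoes $n$ experiments of floret 2. A single experiment of floret 1 follows if at least $0.9n$ distinct outcomes were seen.

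The expected number of coinciding pairs is below $n/20$, so by Markov's inequality $\mathcal S_1=1$ with probability at least $1/2$. The fitted distribution $\hat\theta_2$ has at most $n$ atoms. Under it, by concavity, the expected number of distinct outcomes is at most $n\{1-(1-1/n)^n\}\le3n/4$. The bounded differences inequality then gives $m_1(\hat\theta)\le\exp\{-2(0.15n)^2/n\}$. Hence
$$P_\theta\big(\gamma_1\le e^{-J_2/250}\big)\ge1/2,$$
although $\mathcal S_2$ is not random. ∎

The second example shows that the upper tail admits no design-free bound, even with one binary floret.

**Example 4.2.** Let $\theta=(1/2,1/2)$ and fix $N$. Each subject is treated $a$ times, and a subject with $a$ successes is treated $d-a$ more times. Consider the event that nobody receives the additional treatments and that the observed success rate is neither $0$ nor $1/2$. Its probability does not depend on $d$ and tends to one as $a\to\infty$. On this event,
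$$\gamma\ge\frac{d-a}{a\,(Na)^a},$$
which tends to infinity with $d$.

On the same event, the success rate is at least $1/(2Na)$ away from $1/2$, while the length of the Wald interval based on $m(\hat\theta)$ tends to zero as $d\to\infty$. The coverage of that interval can therefore be made arbitrarily small. The interval based on $\mathcal S$ coincides, with probability at least $1-N2^{-a}$, with the interval from a binomial sample of size $Na$. Its coverage thus tends to the nominal level as $a\to\infty$. ∎

## 5 Discussion and implications for practice

The standard error computed from the fitted exposure is $\gamma_f^{-1/2}$ times the one computed from the observed exposure. For one treatment, the two possible discrepancies are of a different nature. By Theorem 2.1, the first standard error exceeds $K$ times the second with probability at most $1000\sqrt J/K^2$, whatever the design. By Example 4.2, it can be smaller by an arbitrary factor with probability close to one. Replacing the observed exposure by the fitted one is thus never very conservative, but in designs with long, rarely used branches it can overstate the precision.

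Theorem 2.1 also shows that a very small exposure ratio is evidence against a one-floret model in any design, since $\min\{1,1000\sqrt{\hat J}\,\gamma\}$ is a valid $p$-value. With two or more florets, Theorem 3.2 shows that no such calibration can ignore the tree.

The results determine orders of magnitude only. The numerical constants were not optimized and are too large for routine use. For $F\ge2$, sharpness is proved only for $d\ge(2N/\varepsilon)^{C_F}$. The worst case for shallow trees with many subjects remains open, as does the need for the factor $\log(e/\varepsilon)$ inside $\ell$.

## Appendix

Throughout, $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. Two standard inequalities are used:
$$\sum_j\big(\sqrt{a_j}-\sqrt{b_j}\big)^2\le D(a\|b)\le\sum_j\frac{(a_j-b_j)^2}{b_j}.$$

### Proof of Theorem 2.1

Let $U_t$ be the count vector of $X_1,\dots,X_t$. It is defined for all $t$, including $t>\tau$. For real $s>0$, put
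$$Z_s=\min\{\tau/s,1\},\qquad \bar s=\lceil s\rceil-1,\qquad \mathcal G_s=\mathcal F_{\tau\wedge\bar s}.$$
The variable $Z_s$ is non-increasing in $s$. It is $\mathcal G_s$-measurable, because it equals $1$ on $\{\tau>\bar s\}$. Moreover,
$$\sum_{0\le t<\bar s}1\{\tau>t\}=\tau\wedge\bar s\le sZ_s. \tag{1}$$

Let $Q$ be another law for the observations under which $\xi$ keeps its distribution, and let $Q_t$ be the conditional law of $X_{t+1}$ given $\mathcal F_t$. By the chain rule, the divergence of $Q$ from $P_\vartheta$ on $\mathcal G_s$ is
$$K_s=\sum_{0\le t<\bar s}E_Q\big[1\{\tau>t\}\,D(Q_t\|\vartheta)\big]. \tag{2}$$
If $W\in[0,1]$ is $\mathcal G_s$-measurable and $\lambda$ is real, the variational formula for the divergence and the convexity of the exponential give
$$\lambda E_QW\le K_s+\log E_\vartheta e^{\lambda W}\le K_s+(e^\lambda-1)E_\vartheta W. \tag{3}$$

For a count vector $u\ne0$, let $\tilde P_u$ be the law under which $X_1,\dots,X_{|u|}$ is a uniformly random ordering of the outcomes counted in $u$, independent of $\xi$. For every $\theta$, this is their conditional law given $U_{|u|}=u$. Let $\hat J(u)$ be the number of non-zero entries of $u$.

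**Lemma A.1.** *If $n=|u|\ge1$, then*
$$\tilde E_uZ_{n/10}\le20\sqrt{\hat J(u)}\;\frac{m(u/n)}{n}.$$

*Proof.* Put $\vartheta=u/n$, $\hat J=\hat J(u)$, $s=n/(10\sqrt{\hat J})$ and $Q=\tilde P_u$. Write $\|x\|^2=\sum_{j:\,u_j>0}x_j^2/\vartheta_j$, and let $e_j$ be the $j$th unit vector.

Here $Q_t=(u-U_t)/(n-t)$ is the composition of the urn after $t$ draws. It is a $Q$-martingale with $Q_0=\vartheta$ and
$$Q_{t+1}-Q_t=\frac{Q_t-e_{X_{t+1}}}{n-t-1}.$$
For $t<\bar s$ one has $n-t-1>0.9n$. Also $Q_{tj}\le\vartheta_jn/(n-t)$. Consequently,
$$E_Q\big[\|Q_{t+1}-Q_t\|^2\mid\mathcal F_t\big]=\frac1{(n-t-1)^2}\sum_{j:\,u_j>0}\frac{Q_{tj}(1-Q_{tj})}{\vartheta_j}\le\frac{\hat Jn}{(0.9n)^3}\le\frac{2\hat J}{n^2}.$$
By the orthogonality of martingale increments and (1), for $t<\bar s$,
$$E_Q\big[1\{\tau>t\}D(Q_t\|\vartheta)\big]\le E_Q\|Q_{\tau\wedge t}-\vartheta\|^2\le\frac{2\hat J}{n^2}E_Q(\tau\wedge t)\le\frac{2\hat Js}{n^2}E_QZ_s.$$
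Summation in (2) gives $K_s\le2\hat Js^2n^{-2}E_QZ_s=E_QZ_s/50$. Now (3), with $\lambda=1$ and $W=Z_s$, yields
$$E_QZ_s\le\tfrac{50}{49}(e-1)E_\vartheta Z_s\le2m(\vartheta)/s.$$
Since $Z_{n/10}\le Z_s$, the lemma follows. ∎

**Lemma A.2.** *Let $\eta>0$, and let $\mathcal B$ be a finite set of non-zero count vectors such that $\tilde E_uZ_{|u|/10}\le\eta$ for all $u\in\mathcal B$. Then $P_\theta(U_\tau\in\mathcal B)\le50\eta$.*

*Proof.* Write $P=P_\theta$ and $G(s)=E_\theta Z_s$. For $k\ge0$ and $n=2^k$, define
$$A_k=\{U_t\in\mathcal B\text{ for some }t\in[n,2n)\},\qquad q_k=P(A_k),$$
$$\beta_k=P(U_\tau\in\mathcal B,\ n\le\tau<2n).$$
The aim is to bound $\sum_k\beta_k$. Indices with $q_k=0$ contribute nothing and are omitted. Let $\rho_k$ be the least positive integer with $q_k\ge e^{-\rho_k}$, so that $q_k\le e^{1-\rho_k}$. Put
$$s_k'=n/5,\qquad s_k=s_k'/\rho_k .$$
In Steps 1–3 the index $k$ is fixed and suppressed, $Q=P(\,\cdot\mid A)$, and $G^Q(r)=E_QZ_r$.

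*Step 1: a single interval.* Partition $A$ according to the last $t\in[n,2n)$ with $U_t\in\mathcal B$ and the value $u=U_t$. Each part is independent of $\xi$ and invariant under permutations of $X_1,\dots,X_t$. Conditionally on it, $(\xi,X_1,\dots,X_t)$ therefore has the law $\tilde P_u$. Since $|u|/10<s'$, the hypothesis gives
$$G^Q(s')\le\eta. \tag{4}$$
As $Z_{s'}=1$ on $\{\tau\ge n\}$, it follows that
$$\beta\le q\,Q(\tau\ge n)\le e^{1-\rho}\eta. \tag{5}$$

*Step 2: comparison of $Q$ and $P$ at earlier times.* Let $t<n$ and $h_t=P(A\mid\mathcal F_t)$. Under $Q$, given $\mathcal F_t$, the vector $(X_{t+1},\dots,X_n)$ is exchangeable and has density at most $1/h_t$ with respect to the product law. The divergence from a product law is at least the sum of the marginal divergences. Hence
$$(n-t)D(Q_t\|\theta)\le\log(1/h_t)=\log(1/q)+\log(q/h_t)\le\rho+q/h_t.$$
The density of $Q$ with respect to $P$ on $\mathcal F_t$ is $h_t/q$, so $E_Q[1\{\tau>t\}\,q/h_t]\le P(\tau>t)$. By (1) and (2), for every $r\le n/5$,
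$$K_r\le\frac r{n-r}\big\{\rho\,G^Q(r)+G(r)\big\}\le\frac{5r}{4n}\big\{\rho\,G^Q(r)+G(r)\big\}. \tag{6}$$

At $r=s$ this gives $K_s\le\{G^Q(s)+G(s)\}/4$. Inequality (3), with $\lambda=-1$ and $W=Z_s$, reads $(1-e^{-1})G(s)\le G^Q(s)+K_s$. Together these imply $G(s)\le4G^Q(s)$. Since $Z_s\le\rho Z_{s'}$, (4) gives
$$G(s)\le4G^Q(s)\le4\rho\eta. \tag{7}$$

*Step 3: a decrease of $G$.* Call the index $k$ *heavy* if $G(s)>16\eta$. For a heavy index, (7) forces $\rho\ge5$.

The variable $W=Z_s-Z_{s'}$ takes values in $[0,1]$ and is $\mathcal G_{s'}$-measurable. By (4) and (7), $E_QW\ge G(s)/4-\eta$. By (4) and (6), $K_{s'}\le\{\rho\eta+G(s)\}/4$. Inequality (3) with $\lambda=\rho/2$ then gives
$$e^{\rho/2}\{G(s)-G(s')\}\ge\frac\rho2E_QW-K_{s'}\ge\frac{\rho-2}8\,G(s)-\frac{3\rho\eta}4\ge\Big(\frac{5\rho}4-4\Big)\eta\ge2\eta.$$
Combined with (5), this shows that every heavy index satisfies
$$\beta_k\le\frac e2\,e^{-\rho_k/2}\{G(s_k)-G(s_k')\}. \tag{8}$$

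*Step 4: summation.* If there are indices that are not heavy, let $k_0$ be the smallest of them. Together they contribute at most
$$P(\tau\ge2^{k_0})\le G(s_{k_0})\le16\eta .$$

Next, fix $\rho\ge5$ and consider the heavy indices with $\rho_k=\rho$. Split them into residue classes modulo $\lceil\log_2\rho\rceil$. Within one class, the intervals $[s_k,s_k')=[2^k/(5\rho),\,2^k/5)$ are disjoint. Because $G$ is non-negative and non-increasing, the differences $G(s_k)-G(s_k')$ in a class sum to at most $G(s_k)$ for its smallest index. By (7), this is at most $4\rho\eta$.

Using (8) and $\lceil\log_2\rho\rceil\le3\rho/5$, the heavy indices therefore contribute at most
$$2e\eta\sum_{\rho\ge5}\rho\lceil\log_2\rho\rceil e^{-\rho/2}\le\frac{6e\eta}5\sum_{\rho\ge5}\rho^2e^{-\rho/2}<33\eta,$$
since the last series is less than $10$. The total is below $50\eta$. ∎

To finish the proof of Theorem 2.1(i), let $\mathcal B$ be the set of count vectors $u$ with $1\le|u|\le\max\tau$ and
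$$\sqrt{\hat J(u)}\;m(u/|u|)\le\varepsilon|u| .$$
The event in the theorem is $\{U_\tau\in\mathcal B\}$. By Lemma A.1, Lemma A.2 applies with $\eta=20\varepsilon$. ∎

### Proof of Theorem 2.2

*The design.* Put
$$\pi_0=\frac{\min\{1,\sqrt J\varepsilon\}}{2100N},\qquad R=\max\{1,\lfloor\sqrt J/96\rfloor\},$$
so that $R\ge\sqrt J/192$. Choose $a\ge1$, and mark a fraction $\pi\in[\pi_0/2,\pi_0]$ of the $J^a$ outcome sequences of length $a$.

Each subject first undergoes $a$ experiments, and stops unless the resulting sequence is marked. A marked subject continues with up to $R$ batches of $b$ experiments each, where $b$ is large and will be chosen below.

Let $V$ be the proportion of pairs within a batch whose outcomes coincide. The batch is *rejected* if
$$V>\frac1J+\frac{\Delta_0}2,\qquad\text{where }\Delta_0=\frac1{8Rb}.$$
The subject stops as soon as the rejected batches outnumber the others, or after $R$ batches.

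*The batches.* Write $\Delta=\Delta(\vartheta)=\sum_j(\vartheta_j-1/J)^2$, and suppose that $\max_j\vartheta_j\le2/J$. Then $E_\vartheta V=1/J+\Delta$. The variance formula for $U$-statistics gives
$$\operatorname{Var}_\vartheta V\le\frac4b\sum_j\vartheta_j\Big(\vartheta_j-\frac1J\Big)^2+\frac4{b^2}\sum_j\vartheta_j^2\le\frac{8\Delta}{bJ}+\frac8{b^2J}.$$

Suppose that $R\ge2$, so that $R^2/J\le96^{-2}$. By Chebyshev's inequality, a batch is rejected under the uniform distribution with probability at most $2048R^2/J\le1/4$. If $\Delta\ge\Delta_0$, it is accepted with probability at most $256R/J+2048R^2/J\le1/4$.

A simple random walk that steps up with probability $p$ ever reaches $+1$ with probability $p/(1-p)$ if $p<1/2$. If $p>1/2$, it reaches $+1$ in expected time $1/(2p-1)$. Two facts follow, and both are trivial when $R=1$:

(a) Under the uniform distribution, a marked subject completes all $R$ batches with probability at least $2/3$.

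(b) If $\Delta(\vartheta)\ge\Delta_0$ and $\max_j\vartheta_j\le2/J$, the expected number of batches of a marked subject is at most $2$.

*The event.* Exactly one subject is marked with probability $N\pi(1-\pi)^{N-1}\ge N\pi/2$. Condition on first-stage outcomes of this kind, and draw all $Rb$ further outcomes in advance. Let $\tilde\theta$ be the vector of relative frequencies of all $Na+Rb$ outcomes.

As $b\to\infty$, $\tilde\theta\to\theta$ in probability and $RbJ\,\Delta(\tilde\theta)\to\chi^2_{J-1}$ in distribution. The median of $\chi^2_k$ exceeds $k-2/3$ (Chen & Rubin, 1986), and $J-5/3>J/8$. There are finitely many first-stage outcomes, so $b\ge2Na/\varepsilon$ can be chosen such that, for each of them, with conditional probability at least $1/2$,
$$\Delta(\tilde\theta)\ge\Delta_0\quad\text{and}\quad\max_j\tilde\theta_j\le(1+1/a)/J .$$
By (a), with conditional probability at least $1/6$ this happens and all batches are completed, in which case $\hat\theta=\tilde\theta$.

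Under such a $\hat\theta$, a subject is marked with probability at most $(1+1/a)^a\pi\le e\pi$. By (b), $m(\hat\theta)\le Na+2eN\pi b$, while $\mathcal S\ge Rb$. Thus
$$\gamma\le\frac{Na}b+\frac{2eN\pi}R\le\frac\varepsilon2+\frac{384e}{2100}\,\varepsilon<\varepsilon .$$
The probability of the event is at least $N\pi/12\ge10^{-5}\min\{1,\sqrt J\varepsilon\}$. ∎

### Proof of Theorem 3.1(i)

List the experiments subject after subject, so that the whole study becomes a single tree. For a node $v$ of this tree, let $u_g(v)$ be the counts of floret $g$ on the path to $v$. For a parameter value $\vartheta$, put
$$w_\vartheta(v)=\prod_{g\ne f}\prod_j\vartheta_{gj}^{\,u_{gj}(v)} .$$
The node $v$ is reached with probability $\vartheta_f^{\,u_f(v)}w_\vartheta(v)$, in multi-index notation. The expected exposure $m_f(\vartheta)$ is the sum of these probabilities over the nodes of floret $f$. For a leaf $v$, let $\hat\theta(v)$ be the MLE.

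*Step 1: cells.* Consider the leaves in the event to be bounded. For each $g\ne f$ with $k_g\ge0$ and each $j$, put
$$i_{gj}=\Big\lceil\sqrt{2^{k_g}\hat\theta_{gj}(v)}\Big\rceil .$$
A *cell* $H$ is a non-empty class of these leaves with the same array $(i_{gj})$. Florets with $k_g=-1$ contribute the factor $1$ to $w_\vartheta(v)$ at these leaves, and they are omitted from the sums below.

Let $v,v'\in H$, fix $g$ and $j$, and abbreviate $i=i_{gj}$, $x=2^{k_g}\hat\theta_{gj}(v)$ and $x'=2^{k_g}\hat\theta_{gj}(v')$. There are three cases:

- If $i=0$, then $x=x'=0$.
- If $i=1$, then $x,x'\in(1/2,1]$, because a non-zero count is at least one.
- If $i\ge2$, then $x,x'\in((i-1)^2,i^2]$.

In the last two cases, $(x-x')^2/x'\le9$. Since $|u_g(v)|<2^{k_g+1}$, it follows that
$$\log\frac{w_{\hat\theta(v)}(v)}{w_{\hat\theta(v')}(v)}=\sum_{g\ne f}|u_g(v)|\,D\big(\hat\theta_g(v)\,\|\,\hat\theta_g(v')\big)\le18\sum_{g\ne f}J_g. \tag{9}$$

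Let $\delta_{gj}$ be the distance from $\sqrt{2^{k_g}\theta_{gj}}$ to the interval $[i_{gj}-1,i_{gj}]$, and put $\delta^2(H)=\sum_{g,j}\delta_{gj}^2$. Since $|u_g(v)|\ge2^{k_g}$,
$$\log\frac{w_{\hat\theta(v)}(v)}{w_\theta(v)}=\sum_{g\ne f}|u_g(v)|\,D\big(\hat\theta_g(v)\,\|\,\theta_g\big)\ge\delta^2(H). \tag{10}$$
For a single coordinate, the sum of $e^{-\delta_{gj}^2}$ over all integers $i_{gj}$ is at most $1+2\sum_{r\ge0}e^{-r^2}<4$. Hence
$$\sum_He^{-\delta^2(H)}\le\prod_{g\ne f}4^{J_g}. \tag{11}$$

*Step 2: a sampling plan for each cell.* Fix $H$ and define, for every node $v$,
$$w(v)=\min_{v'\in H}w_{\hat\theta(v')}(v).$$
Then $w=1$ at the root, and $w$ does not change along the edges of floret $f$. At any other non-terminal node $v$, the values of $w$ at the children sum to at most $w(v)$. To see this, bound each of them by $w_{\hat\theta(v')}$, where $v'$ attains the minimum at $v$.

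Replace each such node with $w(v)>0$ by a chance move. It leads to a child $c$ with probability $w(c)/w(v)$, and ends the study with the remaining probability. Nodes with $w(v)=0$ are never reached. With $\xi$ collecting the outcomes of all chance moves, the result is a sampling plan for floret $f$ alone. Under a value $\vartheta_f$, this plan reaches the node $v$ with probability $\vartheta_f^{\,u_f(v)}w(v)$.

Let $m^H$ be the expected exposure of the plan. For $v'\in H$, the inequality $w\le w_{\hat\theta(v')}$ holds at every node, so
$$m^H\big(\hat\theta_f(v')\big)\le m_f\big(\hat\theta(v')\big)\le\varepsilon\,|u_f(v')|.$$
Thus every leaf of $H$ has exposure ratio at most $\varepsilon$ in the new plan as well. By Theorem 2.1,
$$\sum_{v\in H}\theta_f^{\,u_f(v)}w(v)\le1000\sqrt{J_f}\,\varepsilon .$$

*Step 3: summation over cells.* By (9) and (10), every $v\in H$ satisfies
$$w_\theta(v)\le w(v)\,e^{-\delta^2(H)}\prod_{g\ne f}e^{18J_g}.$$
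Therefore
$$P_\theta(H)\le1000\sqrt{J_f}\,\varepsilon\,e^{-\delta^2(H)}\prod_{g\ne f}e^{18J_g},$$
and (11) completes the proof. ∎

### Proof of Theorem 3.2

Divide the outcomes of each floret into two classes, called success and failure. Take $\theta$ so that each class has probability $1/2$, and let the design depend on the classes only. The exposure ratio then depends only on the estimated class probabilities, so all florets may be assumed binary. Below, $\hat p_g$ denotes the observed success rate in floret $g$.

*The design.* Put $\kappa=12^{F-1}$, and let $a$ be the least integer with $2^{-a}\le\varepsilon/(2e\kappa N)$. Define
$$b=\Big\lceil\frac{8Na^2}\varepsilon\Big\rceil,\qquad L=\Big\lfloor\frac{\log_2d}{4F}\Big\rfloor,\qquad R=\min\Big\{L^{F-1},\Big\lfloor\frac{2^a}{2N}\Big\rfloor\Big\}.$$
If $C_F$ is large enough, then $a\le b\le\sqrt d$ and $L\ge\max\{1,(\log_2d)/(8F)\}$.

Mark $R$ binary sequences of length $a$, and label them by distinct vectors $k=(k_2,\dots,k_F)\in\{1,\dots,L\}^{F-1}$. Each subject passes through up to three stages.

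1. The subject undergoes $a$ experiments of floret 1, and stops unless the resulting sequence is marked.
2. If the label is $k$, the subject undergoes $n_g=4^{k_g}$ experiments of each floret $g\ge2$. Let $Y_g$ be the number of successes. The subject stops unless $|Y_g-n_g/2|\le\sqrt{n_g}$ for all $g\ge2$.
3. The subject undergoes $b_k=b\,2^{|k|}$ further experiments of floret 1.

The depth is at most $\sqrt d+Fd^{1/4}+d^{3/4}$, which is at most $d$ when $C_F$ is large enough.

*The event.* Suppose that the following three conditions hold:

- Exactly one subject is marked, with label $k$, say.
- For all $g\ge2$, $\sqrt{n_g}/4\le|Y_g-n_g/2|\le\sqrt{n_g}$.
- The number of successes in stage 3 is within $b_k/(4a)$ of $b_k/2$.

Put $\pi=R2^{-a}$. Then $N\pi\le1/2$, so the first condition has probability at least $N\pi/2$. By the choice of $a$ and $R$,
$$N\pi\ge\min\Big\{\frac{\varepsilon L^{F-1}}{4e\kappa},\ \frac14\Big\}.$$
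For each $g$, the probability of the second condition is positive for every $k_g\ge1$, and it has a positive limit by the central limit theorem. It is thus at least an absolute constant $c_0>0$. By Chebyshev's inequality, the third condition fails with probability at most $4a^2/b_k\le1/2$. The event therefore has probability at least
$$\frac{c_0^{F-1}N\pi}4\ge c_F\min\{1,\varepsilon(\log d)^{F-1}\}.$$

*The fitted exposure.* On this event, $\mathcal S_1\ge b_k$ and
$$|\hat p_1-1/2|\le\frac{Na}{2b}+\frac1{4a}\le\frac1{2a},\qquad|\hat p_g-1/2|\ge2^{-k_g-2}\quad(g\ge2).$$
The first inequality shows that, under $\hat\theta$, each sequence of length $a$ has probability at most $e2^{-a}$.

Consider, under $\hat\theta$, a subject with label $k'$. Fix $g\ge2$, and put $j=k_g'-k_g$ and $n'=4^{k_g'}$. The mean of the number of successes in floret $g$ is at least $2^{j-2}\sqrt{n'}$ away from $n'/2$. If $j\ge3$, passing the check in stage 2 requires a deviation of at least $2^{j-3}\sqrt{n'}$ from that mean. By Chebyshev's inequality, this has probability at most $4^{2-j}$. For every integer $j$, the check is therefore passed with probability at most $\min\{1,4^{2-j}\}$.

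The checks for different florets are independent, and
$$\sum_{j\in\mathbb Z}2^j\min\{1,4^{2-j}\}=12 .$$
Summing over the labels $k'$ gives
$$m_1(\hat\theta)\le Na+Ne2^{-a}\,b_k\,12^{F-1}.$$
Consequently,
$$\gamma_1\le\frac{Na}b+e\kappa N2^{-a}\le\frac\varepsilon8+\frac\varepsilon2<\varepsilon ,$$
which completes the proof. ∎

## References

Anscombe, F. J. (1954). Fixed-sample-size analysis of sequential observations. *Biometrics*, 10, 89–100.

Barber, R. F., & Ramdas, A. (2026). Monte Carlo testing: Non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010.

Chen, J., & Rubin, H. (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. *Statistics & Probability Letters*, 4, 281–283.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12, 768–793.

Diakonikolas, I., Gouleakis, T., Peebles, J., & Price, E. (2019). Collision-based testers are optimal for uniformity and closeness. *Chicago Journal of Theoretical Computer Science*, 2019.

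Duarte, E., Marigliano, O., & Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. *Bernoulli*, 27, 135–154.

Efron, B., & Hinkley, D. V. (1978). Assessing the accuracy of the maximum likelihood estimator: Observed versus expected Fisher information. *Biometrika*, 65, 457–483.

Garivier, A., Ménard, P., & Stoltz, G. (2019). Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44, 377–399.

Goldreich, O., & Ron, D. (2000). On testing expansion in bounded-degree graphs. *Electronic Colloquium on Computational Complexity*, TR00-020.

Görgen, C., Leonelli, M., & Marigliano, O. (2022). The curved exponential family of a staged tree. *Electronic Journal of Statistics*, 16, 2607–2620.

Harremoës, P., & Matúš, F. (2020). Bounds on the information divergence for hypergeometric distributions. arXiv:2002.03002.

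Jessen, B., Marcinkiewicz, J., & Zygmund, A. (1935). Note on the differentiability of multiple integrals. *Fundamenta Mathematicae*, 25, 217–234.

Johnson, O., Gavalakis, L., & Kontoyiannis, I. (2024). Relative entropy bounds for sampling with and without replacement. arXiv:2404.06632.

Klimova, A., & Rudas, T. (2025). On the analysis of sequential designs without a specified number of observations. arXiv:2507.02580.

Klimova, A., Rudas, T., & Dobra, A. (2012). Relational models for contingency tables. *Journal of Multivariate Analysis*, 104, 159–173.

Neyman, J., & Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1–32.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 4750–4755.

Shin, J., Ramdas, A., & Rinaldo, A. (2021). On the bias, risk, and consistency of sample means in multi-armed bandits. *SIAM Journal on Mathematics of Data Science*, 3, 1278–1300.

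Smith, J. Q., & Anderson, P. E. (2008). Conditional independence and chain event graphs. *Artificial Intelligence*, 172, 42–68.

Stam, A. J. (1978). Distance between sampling with and without replacement. *Statistica Neerlandica*, 32, 81–91.
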